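# Cube-Root Regret for Restless Multi-Armed Multi-Action Bandits with a Generative Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider restless multi-armed multi-action bandits with $N$ arms in which a learner queries a simulator, loses one time slot per $N$ queries, and then commits to a policy for the rest of a horizon $T$. Xiong, Li and Singh used this protocol, sampled all arms equally, and claimed regret of order $\sqrt T$. We ask what the best regret is when the arms are all different. Let the transition kernels be arbitrary and uniformly mixing, and let the mean rewards carry small random perturbations. We give a one-pass algorithm with regret $O(NT^{1/3}+T\sqrt N)$. With $\Lambda$ queries per arm on average, its optimality gap per arm is $O(\Lambda^{-2}+N^{-1/2})$. When the arms are numerous, we show that the exponents $1/3$ and $2$ are optimal for every choice of kernels, and that equal sampling is limited to $NT^{1/2}$ and $\Lambda^{-1}$. The same algorithm is optimal over a whole scale of margin conditions. We also show that the earlier optimistic algorithm can have regret $\Omega(NT^{2/3})$.

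## 1 Introduction

This paper concerns the cost of learning a restless multi-armed multi-action bandit, or R(MA)$^2$B, from a simulator. Each of $N$ arms is a Markov decision process (MDP), and the actions taken in each slot share an activation budget. The model extends Whittle's restless bandit [2], for which exact planning is intractable [3]. Policies built on linear programming (LP) relaxations are nevertheless nearly optimal for many arms [4, 5]. For fully heterogeneous arms with known parameters, the best general guarantee is a gap of $O(N^{-1/2})$ per arm [6]; see also [7]. Smaller gaps are known under additional structure [8, 9].

Xiong, Li and Singh [1] combine a simulator with a regret criterion. Their learner pays for its samples in time slots and then commits. It samples every arm equally, although the arms may all differ. This suggests a question: *if samples are paid for in regret, where should they go, and how small can the regret be?*

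Existing results do not answer it. Firstly, the closest sample-complexity analysis, by Wu, Zurek, Wang and Xie [10], treats the plug-in method with a fixed number of samples per state–action pair. It covers more general weakly coupled MDPs, but we show that fixed sampling is polynomially suboptimal. Secondly, the sharp bounds for a single MDP [11] are worst-case bounds of order $\varepsilon^{-2}$ for accuracy $\varepsilon$. This rate leads to $T^{2/3}$ regret for learners that commit, as in Restless-UCB [12]. Thirdly, gap-dependent sampling is understood for a single MDP [13] and for selecting the best stateless arms [14]. Restless arms add a difficulty: an arm's budget consumption depends on its kernel, which remains poorly known if the arm is sampled little.

Our contributions are as follows.

- **A cube-root regret bound.** On populations with randomly perturbed rewards, our *Price-and-Test* algorithm has regret $O(NT^{1/3}+T\sqrt N)$. It reaches the known-model guarantee $O(N^{-1/2})$ with $O(N^{1/4})$ queries per arm, whereas equal sampling can require $\Omega(N^{1/2})$. It needs neither indexability nor a global attractor.

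- **Matching lower bounds.** We determine the optimal rates for every margin exponent $\beta\in[0,1]$. Arbitrary populations have $\beta=0$, and perturbed ones have $\beta=1$. The table gives the rates per arm for large $N$.

| Sampling | Gap with $\Lambda$ queries per arm | Regret | At $\beta=1$ |
|---|---|---|---|
| Equal | $\Lambda^{-(1+\beta)/2}$ | $T^{2/(3+\beta)}$ | $\Lambda^{-1}$ and $T^{1/2}$ |
| Adaptive | $\Lambda^{-(1+\beta)/(2-\beta)}$ | $T^{(2-\beta)/3}$ | $\Lambda^{-2}$ and $T^{1/3}$ |

- **A correction.** The algorithm R(MA)$^2$B-UCB of [1] has regret $\Omega(NT^{2/3})$ on a perturbed two-state population, whatever its sample size. Hence Theorem 2 of [1] does not hold as stated.

Several ingredients have earlier sources. The cube root is the scaling of the Bayesian sequential test for the sign of one normal mean [15, 16]. Margin conditions are a standard route to fast rates [17, 18]. Our price update comes from online allocation [19, 20], our execution rule is the ID policy [5, 6], and Proposition 1 is an isolation argument in the style of [21, 22]. The new point is that the rate of a single sign test survives unknown restless dynamics and a hard budget in every slot.

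**Notation.** We write $[N]=\{1,\dots,N\}$, $x_+=\max(x,0)$, $x\vee y=\max(x,y)$ and $\mathrm{sp}(h)=\max h-\min h$. The norm $\|\cdot\|$ is the sup norm. The letter $C$ denotes constants that are polynomial in the parameters $S,A,\tau,M,1/\alpha$ defined below, and may change between lines.

## 2 System Model

There are $N\ge2$ arms, each with $S$ states and actions $\{0,1,\dots,A\}$. Action $a$ costs $a$ units. Arm $n$ has kernel $P_n$ and rewards in $[0,1]$ with means $r_n(s,a)$. The passive action earns nothing, so $r_n(s,0)=0$. Given the actions, the arms move independently. As in [1], a policy sees past states and actions, and must satisfy
$$\sum_{n=1}^N a_n(t)\le K=\alpha N\quad\text{for all }t,\tag{1}$$
where $0<\alpha\le A$. Let $\xi^{opt}$ be the optimal long-run reward per slot.

We use a quantitative form of the assumption that the arms are unichain and aperiodic. A *rule* is a map $\pi$ from states to actions, and $P_{n,\pi}$ is its transition matrix.

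**Assumption 1.** There is an integer $\tau\ge1$ such that, for every arm and rule, any two rows of $P_{n,\pi}^{\tau}$ are within total variation distance $1/2$.

Put $\theta_j=2^{-\lfloor j/\tau\rfloor}$. Then $\mathrm{sp}(P_{n,\pi}^jf)\le\theta_j\,\mathrm{sp}(f)$ and $\sum_{j\ge0}\theta_j=2\tau$.

A *population* draws the arms' parameters independently, possibly from different laws, with Assumption 1 holding surely. A fixed instance is a special case. The population is *$\sigma$-smoothed* if each $r_n(s,a)$ with $a\ge1$ has a density at most $1/\sigma$, conditionally on the arm's kernel and other mean rewards. For example, an adversary may choose all kernels and, for each active reward, an interval of length $\sigma$ from which it is drawn uniformly.

## 3 A Near-Optimal Policy for Heterogeneous Arms

This section reduces control of the system to the choice of one rule per arm.

### 3.1 The Relaxed Problem

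Let $v_n(\pi)$ and $c_n(\pi)$ be the stationary reward and cost of rule $\pi$ on arm $n$. For a price $\lambda\ge0$, define
$$G_n(\lambda)=\max_\pi\{v_n(\pi)-\lambda c_n(\pi)\},\qquad \xi^{rel}=\min_{\lambda\ge0}\Big\{\lambda K+\sum_nG_n(\lambda)\Big\}.\tag{2}$$
Each $G_n$ is nonnegative and $A$-Lipschitz, and vanishes for $\lambda\ge1$. Weak duality gives $\xi^{opt}\le\xi^{rel}$; see (6).

With $f(s,a)=r_n(s,a)-\lambda a$, the gain $g=G_n(\lambda)$ solves
$$g+h(s)=\max_a\{f(s,a)+P_n(s,a)h\}.\tag{3}$$
The *action gaps* are $\gamma(s,a)=g+h(s)-f(s,a)-P_n(s,a)h$. The *margin* of the arm is
$$\Delta_n(\lambda)=\min\Big\{1,\ \min_s\ \big(\text{second smallest of }\gamma(s,0),\dots,\gamma(s,A)\big)\Big\},$$
where ties are counted with multiplicity. For $M\ge1$ and $\beta\in[0,1]$, a population is *$(M,\beta)$-diverse* if
$$\frac1N\sum_n\mathbb P\big(\Delta_n(\lambda)\le u\big)\le Mu^\beta\qquad\text{for all }\lambda\in[0,1],\ u>0.\tag{4}$$
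Every population is $(1,0)$-diverse.

**Proposition 1.** *Every $\sigma$-smoothed population is $(12\tau SA/\sigma,\,1)$-diverse.*

### 3.2 The ID Policy

Fix an order of the arms, number them accordingly, and fix rules $\pi_1,\dots,\pi_N$.

> **Algorithm 1: ID policy [5, 6].** In each slot $t$:
> 1. Find the largest $F_t\le N$ with $\sum_{n\le F_t}\pi_n(s_n(t))\le K$.
> 2. Apply $\pi_n(s_n(t))$ to each arm $n\le F_t$, and keep the other arms passive.

The policy always satisfies (1) and uses no model. Define the *overshoot* of the ordered rules by
$$B=\max_{0\le m\le N}\ \sum_{n\le m}\big(c_n(\pi_n)-\alpha\big).$$

### 3.3 Performance Guarantee

**Theorem 1.** *For any instance, ordered rules and initial states, the expected reward of Algorithm 1 over $H$ slots is at least*
$$H\sum_nv_n(\pi_n)-C\big(N+H(B+\sqrt N)\big).$$

**Remark 1.** This is a finite-horizon counterpart of the guarantee in [6]. We need it for rules that solve no LP and may overspend, so Appendix B gives a direct proof.

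## 4 Reinforcement Learning for the ID Policy

We now suppose that kernels and rewards are unknown.

### 4.1 The Learning Problem

A query $(n,s,a)$ returns an independent sample of the reward and next state. In the *planning phase*, the learner makes $Q$ queries, of which $Q_n$ go to arm $n$. It may choose the queries and the stopping time adaptively. The simulator answers $N$ queries per slot, so this phase lasts $T_1=\min(T,\lceil Q/N\rceil)$ slots, during which the arms are passive. In the *execution phase*, the learner runs a policy $\Pi$ that sees no further queries or rewards.

A learner is *uniform* if all $Q_n$ equal one fixed number. For uniform learners, this is the accounting of [1, Lemma 2]. Our one extension is that a slot's $N$ queries may go to any arms.

Let $\xi(\Pi)$ be the lower long-run expected reward per slot, given the instance and the planning data. We measure
$$\mathrm{Reg}(T)=\mathbb E\big[T\xi^{opt}-\text{reward in }T\text{ slots}\big],\qquad \mathrm{Gap}=\tfrac1N\,\mathbb E\big[\xi^{opt}-\xi(\Pi)\big].$$
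Both expectations include the draw of the population.

### 4.2 A One-Pass Learning Algorithm

The algorithm has one parameter $\delta=2^{-J}$, with $J\ge0$ an integer. For $0\le k\le J$, put
$$w_k=2^{-k},\qquad b_k=w_k^{3/2}\delta^{-1/2}.$$

**Testing one arm.** The routine $\mathrm{Test}(n,\lambda)$ runs stages $k=0,\dots,J$. At stage $k$, it brings the number of samples of every pair $(s,a)$ up to $4^k$. It estimates rewards by sample means and transition probabilities by $(\text{count}+1)/(4^k+S)$. It solves (3) in this model at price $\lambda$, obtaining a greedy rule $\hat\pi_k$ and a margin $\hat\Delta_k$. If $\hat\Delta_k\ge b_k$ or $k=J$, it returns $\hat\pi_k$.

> **Algorithm 2: Price-and-Test.**
> 1. Order the arms uniformly at random. Cut the list into halves of sizes $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$.
> 2. In each half, start from $\lambda=0$ and treat each arm $n$ in turn:
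>    - If $\lambda<1$, set $\pi_n=\mathrm{Test}(n,\lambda)$. Otherwise set $\pi_n\equiv0$.
>    - Simulate $\pi_n$ for $1/\delta$ steps from any state. Let $X$ be its action in the final state.
>    - Update $\lambda\leftarrow\big(\lambda+(X-\alpha)/\sqrt N\big)_+$.
> 3. Run Algorithm 1 with this order and these rules.

The *uniform variant* always goes directly to stage $J$, and makes the same number of queries when $\lambda\ge1$.

**Remark 2.** The algorithm uses one noisy observation $X$ of each arm's consumption. The errors in these observations cancel across arms, and the price update controls every prefix sum, as Theorem 1 requires. The computation consists of at most $N(J+1)$ single-arm MDPs. No knowledge of $\tau,\sigma,M$ or $\beta$ is needed.

### 4.3 Regret Bound

**Theorem 2.** *On an $(M,\beta)$-diverse population, Price-and-Test satisfies*
$$\mathbb EQ\le CN\delta^{\beta-2},\qquad \mathrm{Gap}\le C\big(\delta^{1+\beta}+N^{-1/2}\big).$$
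*With $\tfrac12T^{-1/3}<\delta\le T^{-1/3}$, it satisfies*
$$\mathrm{Reg}(T)\le C\big(NT^{(2-\beta)/3}+T\sqrt N\big).\tag{5}$$
*The uniform variant has the same gap bound with at most $C\delta^{-2}$ queries per arm. With $\delta$ within a factor two of $T^{-1/(3+\beta)}$, its regret is at most $C(NT^{2/(3+\beta)}+T\sqrt N)$.*

To interpret the bound, take $\beta=1$. At most about $N\delta$ arms are within $\delta$ of a tie. Each costs $\delta^{-2}$ queries in the planning phase and loses $\delta$ per slot in the execution phase. The totals $N/\delta$ and $NT\delta^2$ balance at $\delta=T^{-1/3}$.

**Remark 3.** The proof uses (4) only for $u\ge\delta$, so it also covers fixed instances that are diverse down to that scale. The bounds hold against $\xi^{rel}$ as well. By (6), the regret bounds also hold against the finite-horizon LP of [1].

### 4.4 Lower Bounds

We use two families of populations, both with Bernoulli rewards.

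- **(a)** Here $\beta=1$ and $\alpha<1/2$. The kernels are *any* fixed kernels satisfying Assumption 1, and the learner may know them. The active mean rewards are independent and uniform on $[0,1]$. This population is $1$-smoothed.
- **(b)** Here $\beta\in[0,1)$, $S=A=1$ and $K=N/2$. The means are $\frac12\pm X_n$ with independent fair signs. For $\beta>0$, $\mathbb P(X_n\le x)=(4x)^\beta$ on $[0,\frac14]$. For $\beta=0$, $X_n$ is a constant, chosen for each bound below in terms of $\Lambda$ or $T$. This population is $(4,\beta)$-diverse.

**Theorem 3.** *In both cases there is $\kappa>0$, depending only on $S,A,\tau,\alpha,\beta$, such that the following hold for all $\Lambda,T\ge1$.*

1. *Every learner with $\mathbb EQ\le N\Lambda$ has $\mathrm{Gap}\ge\kappa\Lambda^{-(1+\beta)/(2-\beta)}-CN^{-1/2}$.*
2. *Every learner with all $Q_n\le\Lambda$ has $\mathrm{Gap}\ge\kappa\Lambda^{-(1+\beta)/2}-CN^{-1/2}$.*
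3. *Every learner has $\mathrm{Reg}(T)\ge\kappa NT^{(2-\beta)/3}-C(N+T\sqrt N)$.*
4. *Every uniform learner has $\mathrm{Reg}(T)\ge\kappa NT^{2/(3+\beta)}-C(N+T\sqrt N)$.*

Thus, once $T$ and $N/T^{4/3}$ exceed suitable constants, the optimal regret in case (a) is $\Theta(NT^{1/3})$. The optimal regret of uniform learners is $\Theta(N\sqrt T)$.

**Remark 4.** These are many-arm results. Because of the term $T\sqrt N$, bound (5) is not sublinear for fixed $N$ and $T\to\infty$. That term is the planning error already present with known parameters [6].

## 5 Case Study: R(MA)$^2$B-UCB on a Smoothed Population

The algorithm of [1] draws $m$ samples of each state–action pair. It forms confidence intervals of radius $\omega=\sqrt{\log(SANm/\eta)/(2m)}$, with $\eta\in(0,1)$, and adds $\omega$ to the estimated rewards. Its extended LP then optimizes occupancy measures $\mu_n(s,a;t)$ jointly with transition probabilities in these intervals, subject to (1) in expectation. The resulting index policy applies an active action $a$ with probability at most $\mu_n(s,a;t)/\sum_{a'}\mu_n(s,a';t)$, where $0/0$ means $0$.

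Take states $\{0,1\}$, two actions and $K=N/2$. All arms start in state $1$, and every transition leads to state $1$. Rewards are noiseless and drawn independently, with $r_n(1,1)$ uniform on $[\frac14,\frac12]$ and $r_n(0,1)$ uniform on $[\frac34,1]$. This population is $\frac14$-smoothed, with $\tau=1$.

**Theorem 4.** *For every even $N$, every $T\ge2$, every $m\ge1$ and every draw of this population, R(MA)$^2$B-UCB has regret at least $NT^{2/3}/24$.*

The optimistic plan reserves budget for visits to state $0$ that never occur. All arms err in the same direction, so the errors do not cancel. With the choice $m\asymp\sqrt T$ of [1], the proof shows that the execution phase alone loses $\Omega(NT^{3/4})$.

## 6 Conclusion

For many arms with perturbed rewards, sampling and then committing costs order $T^{1/3}$ regret per arm. The rate $\sqrt T$ is the optimum for equal sampling, and $T^{2/3}$ is the optimum without diversity. One pass of sequential tests, coordinated by a single price, attains the best rate at every margin exponent. We leave open the optimal rate against $\xi^{opt}$ when $N$ is much smaller than $T^{4/3}$.

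## A Proof of Proposition 1

We first show that solutions of (3) are stable under changes of the reward.

**Lemma 1.** *Let $P$ satisfy Assumption 1, possibly with some actions deleted and at least one kept in each state. For every reward vector $f$, equation (3) has a solution $(g,h)$, unique up to adding a constant to $h$. The solutions for $f$ and $f'$ satisfy*
$$|g-g'|\le\|f-f'\|,\qquad \mathrm{sp}(h-h')\le4\tau\|f-f'\|.$$
*In particular, $\mathrm{sp}(h)\le4\tau\|f\|$, and the action gaps differ by at most $6\tau\|f-f'\|$.*

*Proof.* In a unichain MDP, (3) has a solution, and $g$ is the optimal gain [23, Section 8.4].

Let $h,\tilde h$ be two solutions for the same $f$, with greedy rules $\pi,\tilde\pi$. Then $d=h-\tilde h$ satisfies $P_{\tilde\pi}d\le d\le P_\pi d$. So the maximizers of $d$ form a closed set under $\pi$, and its minimizers form a closed set under $\tilde\pi$. If $d$ were not constant, combining the rules would give one rule with two disjoint closed sets. This contradicts Assumption 1.

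For a fixed rule, the gain $g_\pi$ and the bias $h_\pi=\sum_{j\ge0}(P_\pi^jf_\pi-g_\pi)$ are linear in $f$. They satisfy $|g_\pi|\le\|f\|$ and $\mathrm{sp}(h_\pi)\le2\tau\,\mathrm{sp}(f)\le4\tau\|f\|$. On the segment from $f$ to $f'$, the points at which $(g_\pi,h_\pi)$ solves (3) form a closed interval. These finitely many intervals cover the segment, and their solutions agree up to constants where they meet. Summing the increments along the segment proves the bounds. ∎

Summing (3) along a trajectory shows that, for $\lambda\in[0,1]$ and any control of arm $n$,
$$\mathbb E\sum_{t\le H}\big[r_n(s_n(t),a_n(t))-\lambda a_n(t)\big]\le HG_n(\lambda)+4\tau A.\tag{6}$$
Hence a policy that meets (1), even only in expectation, earns at most $H\xi^{rel}+4\tau AN$ in $H$ slots.

We now prove the proposition. The claim is trivial for $u\ge1$, so suppose $\Delta_n(\lambda)\le u<1$. Then some state $s$ has two distinct actions with gaps at most $u$. Call them $a$ and $a'$, with $a\ge1$.

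Delete action $a$ at $s$, and let $(g^\circ,h^\circ)$ solve (3) in the reduced MDP. If we raise $f(s,a')$ by $\gamma(s,a')\le u$, the original pair $(g,h)$ solves the reduced equation. Lemma 1 therefore gives $|g-g^\circ|\le u$ and $\mathrm{sp}(h-h^\circ)\le4\tau u$. Since $0\le\gamma(s,a)\le u$,
$$\big|r_n(s,a)-\big(\lambda a+g^\circ+h^\circ(s)-P_n(s,a)h^\circ\big)\big|\le6\tau u.$$
The quantity in parentheses does not depend on $r_n(s,a)$, so this event has probability at most $12\tau u/\sigma$. A union bound over the $SA$ active pairs completes the proof. ∎

## B Proof of Theorem 1

Call arm $n$ *served* in slot $t$ if $n\le F_t$, and let $U_t=N-F_t$. We bound the demand of each prefix, deduce a recursion for $U_t$, and then bound the reward.

**Prefix demand.** View $\pi_n$ as a real function on states, and put $\varphi_{n,j}=P_{n,\pi_n}^j\pi_n-c_n(\pi_n)$. Its span and sup norm are at most $A\theta_j$. Telescoping gives
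$$\pi_n(s_n(t))-c_n(\pi_n)=\varphi_{n,t-1}(s_n(1))+\sum_{i=1}^{t-1}\Big[\varphi_{n,i-1}(s_n(t-i+1))-\varphi_{n,i}(s_n(t-i))\Big].$$
Condition on the history through slot $t-i$. The $i$-th bracket has mean zero if arm $n$ was served in that slot, and mean at most $A\theta_{i-1}$ otherwise. The centered brackets are independent across arms and bounded by $A\theta_{i-1}$. By Doob's inequality, their largest absolute prefix sum has expectation at most $2A\theta_{i-1}\sqrt N$.

Thus there is $W_t\ge0$ with $\mathbb EW_t\le4A\tau\sqrt N$ such that, simultaneously for all $m$,
$$\sum_{n\le m}\pi_n(s_n(t))\le\alpha m+B+AN\theta_{t-1}+W_t+A\sum_{i=1}^{t-1}\theta_{i-1}(m-F_{t-i})_+.$$

**Unserved arms.** If $U_t>0$, the left side exceeds $\alpha N$ at $m=N-U_t+1$. In all cases, therefore,
$$U_t\le Z_t+\frac A\alpha\sum_{i=1}^{t-1}\theta_{i-1}(U_{t-i}-U_t)_+,\qquad Z_t=1+\frac{B+AN\theta_{t-1}+W_t+2A\tau}{\alpha}.\tag{7}$$
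We have $\theta_{i-1}\le2\cdot2^{-i/\tau}$ and $e^{x}-1\le xe^x$. So for a small absolute constant $c_0>0$, the number $q=\exp(-c_0\alpha/(A\tau^2))$ satisfies
$$\frac A\alpha\sum_{i\ge1}\theta_{i-1}(q^{-i}-1)\le\frac12.$$

Put $Y_0=0$ and $Y_t=U_t\vee qY_{t-1}$. If $Y_t=U_t$, then $U_{t-i}\le q^{-i}U_t$ for all $i<t$, and (7) gives $U_t\le2Z_t$. Hence $Y_t\le2Z_t+qY_{t-1}$ always. It follows that
$$\sum_{t\le H}\mathbb EU_t\le\frac2{1-q}\sum_{t\le H}\mathbb EZ_t\le C\big(N+H(B+\sqrt N)\big).$$

**Reward.** Let $h_n$ be the bias of $\pi_n$ for the reward $r_n$, so $\mathrm{sp}(h_n)\le2\tau$. The quantity $r_n(s,a)+P_n(s,a)h_n-h_n(s)$ equals $v_n(\pi_n)$ for a served arm. For any other arm, it is at least $v_n(\pi_n)-1-2\tau$. Summing over arms and slots, the expected reward is at least
$$H\sum_nv_n(\pi_n)-2\tau N-(1+2\tau)\sum_{t\le H}\mathbb EU_t.\qquad∎$$

## C Proof of Theorem 2

We analyze the test at a fixed price, then the sequence of prices, and finally the two phases together.

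### C.1 The Cost and Loss of Testing

Fix an arm and a price $\lambda\in[0,1)$. The *loss* of a rule is
$$\ell(\pi)=G_n(\lambda)-v_n(\pi)+\lambda c_n(\pi).$$
It equals the stationary average of $\gamma(s,\pi(s))$ and lies in $[0,A+1]$.

Draw the samples for all stages in advance. Let $e_k$ be the largest reward error or $\ell_1$ transition error at stage $k$, and put $E_k=60\tau^2Ae_k$. Adding one to each count moves a row by at most $2S/(4^k+S)\le\sqrt S\,w_k$. Hoeffding's inequality then gives, conditionally on the arm,
$$\mathbb EE_k^8\le Cw_k^8.\tag{8}$$

**Lemma 2.** *Write $\Delta=\Delta_n(\lambda)$. Then $\ell(\hat\pi_k)\le E_k$ and $|\hat\Delta_k-\Delta|\le E_k$. If $\ell(\hat\pi_k)>0$, then also $\Delta\vee\hat\Delta_k\le E_k$.*

*Proof.* If $e_k>1/(8\tau)$, then $E_k\ge A+1$ and all claims are trivial. Suppose $e_k\le1/(8\tau)$.

The empirical kernel $\hat P$ is positive, so the empirical equation has a solution $(\hat g,\hat h)$. This pair also solves (3) for the true kernel and the reward $f'=\hat f+(\hat P-P)\hat h$, with the same action gaps $\hat\gamma$. We have $\|f\|\le A$ and $\|f'-f\|\le e_k(1+\mathrm{sp}(\hat h))$. Lemma 1 gives
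$$\mathrm{sp}(\hat h)\le4\tau A+\tfrac12\big(1+\mathrm{sp}(\hat h)\big).$$
Thus $1+\mathrm{sp}(\hat h)\le10\tau A$, and Lemma 1 again gives $\|\hat\gamma-\gamma\|\le E_k$. The first two claims follow.

If $\ell(\hat\pi_k)>0$, then in some state $\hat\pi_k$ differs from a truly greedy action. Both actions have true and empirical gaps at most $E_k$, which proves the last claim. ∎

**Lemma 3.** *For every fixed $\lambda\in[0,1)$, averaged over the $N$ arms, $\mathrm{Test}(n,\lambda)$ has expected loss at most $C\delta^{1+\beta}$ and makes at most $C\delta^{\beta-2}$ expected queries.*

*Proof.* Let $\bar{\mathbb E}$ denote expectation with a uniformly chosen arm. For $b\ge\delta$, condition (4) gives
$$\bar{\mathbb E}(\Delta\vee b)^{-7}\le\sum_{j\ge0}(2^jb)^{-7}M(2^{j+1}b)^\beta\le4Mb^{\beta-7}.\tag{9}$$

Suppose the test stops at $k<J$ with positive loss. Lemma 2 gives $E_k\ge\Delta\vee b_k$. By (8), the expected loss incurred at this stage, given the arm, is at most $Cw_k^8(\Delta\vee b_k)^{-7}$. At stage $J$, it is at most
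$$\mathbb E\big[E_J\mathbf 1\{E_J\ge\Delta\}\big]\le C\min(\delta,\delta^8\Delta^{-7}),$$
which has the same form because $w_J=b_J=\delta$.

With $j=J-k$, we have $w_k=2^j\delta$ and $b_k=2^{3j/2}\delta$. By (9), the average loss is at most
$$C\sum_kw_k^8b_k^{\beta-7}\le C\delta^{1+\beta}\sum_{j\ge0}2^{j(3\beta-5)/2}\le C\delta^{1+\beta}.$$

Continuing past stage $k$ requires $\Delta<b_k+E_k$. Treating $\Delta\le2b_k$ and $\Delta>2b_k$ separately, (8) bounds its conditional probability by $Cb_k^7(\Delta\vee b_k)^{-7}$. By (9), the average probability is at most $Cb_k^\beta$. The next stage costs at most $Cw_k^{-2}$ queries, so the average cost is at most
$$C+C\sum_kw_k^{-2}b_k^\beta\le C+C\delta^{\beta-2}\sum_{j\ge0}2^{j(3\beta-4)/2}\le C\delta^{\beta-2}.\qquad∎$$

The stage-$J$ estimate alone gives the same loss bound for the uniform variant.

### C.2 The Price Updates

Define
$$\bar G(\lambda)=\frac1N\sum_n\mathbb EG_n(\lambda),\qquad \Phi(\lambda)=\alpha\lambda+\bar G(\lambda),\qquad\Phi^*=\min_{\lambda\ge0}\Phi(\lambda).$$
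By (2), $\mathbb E\xi^{rel}\le N\Phi^*$.

**Lemma 4.** *Algorithm 2 satisfies $\mathbb EQ\le CN\delta^{\beta-2}$. Both variants satisfy*
$$\mathbb EB\le C(\sqrt N+N\delta^2),\qquad \mathbb E\sum_nv_n(\pi_n)\ge N\Phi^*-C(\sqrt N+N\delta^{1+\beta}).$$

*Proof.* Consider one half, without conditioning on the other. Write $n_i,\lambda_i,X_i$ for its $i$-th arm, price and observation. Write $v_i,c_i,\ell_i$ for the reward, cost and loss of the chosen rule. The price rises only when it is below $1$, so $\lambda_i\le1+A$.

*Queries and losses.* Condition on the identities, parameters and samples of the first $i-1$ arms of this half. Then $\lambda_i$ is fixed. The arm $n_i$ is uniform on a set $\mathcal U_i$ of at least $N/2$ arms, and its parameters have their original law. An average of nonnegative numbers over $\mathcal U_i$ is at most twice their average over all arms.

Lemma 3 therefore gives $\mathbb E\ell_i\le C\delta^{1+\beta}$, since the loss is zero when $\lambda_i\ge1$. It also gives the query bound, since each simulation adds only $\delta^{-1}\le\delta^{\beta-2}$ queries.

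*Overshoot.* Given the past, the arm and its rule, the mean of $X_i$ is within $A\theta_{1/\delta}\le C\delta^2$ of $c_i$. The update implies
$$\sum_{i\le m}(X_i-\alpha)\le\sqrt N\,\lambda_{m+1}\le(1+A)\sqrt N\quad\text{for all }m.$$
Doob's inequality gives $\mathbb E\max_m\sum_{i\le m}(c_i-X_i)\le CN\delta^2+2A\sqrt N$. The overshoot of the whole list is at most the sum of the overshoots of its halves. This proves the bound on $B$.

*Reward.* Let $\bar G_i$ be the average of the functions $\mathbb EG_n$ over $\mathcal U_i$. These functions are $A$-Lipschitz and vanish on $[1,\infty)$. Since $\mathcal U_i$ is a uniformly random subset of size at least $N/2$, the variance bound for sampling without replacement gives
$$\mathbb E\sup_{\lambda\ge0}|\bar G_i(\lambda)-\bar G(\lambda)|\le\int_0^1\mathbb E|\bar G_i'(\lambda)-\bar G'(\lambda)|\,d\lambda\le A\sqrt{2/N}.$$
Now $v_i=G_{n_i}(\lambda_i)+\lambda_ic_i-\ell_i$ and $\bar G(\lambda_i)\ge\Phi^*-\alpha\lambda_i$. Hence
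$$\mathbb Ev_i\ge\Phi^*+\mathbb E[\lambda_i(X_i-\alpha)]-C(N^{-1/2}+\delta^{1+\beta}).$$
Finally, $\lambda_{i+1}^2\le\lambda_i^2+2\lambda_i(X_i-\alpha)/\sqrt N+A^2/N$. Telescoping from $\lambda_1=0$ gives $\sum_i\lambda_i(X_i-\alpha)\ge-A^2\sqrt N/2$. Summing over both halves proves the claim. ∎

### C.3 Total Regret

Condition on the instance and the planning phase. Theorem 1 with $H\to\infty$ gives $\xi(\Pi)\ge\sum_nv_n(\pi_n)-C(B+\sqrt N)$. With Lemma 4, this proves the gap bound.

Theorem 1 with $H=T-T_1$ shows that $T\xi^{rel}$ exceeds the conditional expected reward by at most
$$T\Big(\xi^{rel}-\sum_nv_n(\pi_n)\Big)+NT_1+C\big(N+T(B+\sqrt N)\big).$$
Since $NT_1\le Q+N$, Lemma 4 yields
$$\mathrm{Reg}(T)\le\mathbb EQ+C\big(N+NT\delta^{1+\beta}+T\sqrt N\big).$$
Substitute $\mathbb EQ\le CN\delta^{\beta-2}$, or $Q\le CN\delta^{-2}$ for the uniform variant, and then the stated values of $\delta$. ∎

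## D Proof of Theorem 3

In case (b), $\Delta_n(\lambda)=|r_n-\lambda|$. For $\beta>0$, the density of $r_n$ is symmetric and decreases away from $1/2$, which gives the stated diversity.

Lemma 4 and Theorem 1, applied with $(M,\beta)=(1,0)$ and $\delta\to0$, show that every population satisfies
$$\mathbb E\xi^{opt}\ge N\Phi^*-C\sqrt N.\tag{10}$$

### D.1 Arms Near a Tie

We first find $x_0>0$, depending only on $S,A,\alpha$, and a minimizer $\lambda^*\in[2x_0,1-2x_0]$ of $\Phi$. In case (b), take $\lambda^*=1/2$ and $x_0=1/4$.

In case (a), for $\lambda\in[0,1]$,
$$\tfrac12-\lambda\le\bar G(\lambda)\le SA(1-\lambda)^2/2.$$
The first inequality comes from always playing action $1$. The second follows from $G_n(\lambda)\le\sum_{s,\,a\ge1}(r_n(s,a)-\lambda)_+$. Evaluating $\Phi$ at $1-\alpha/(SA)$ gives $\Phi^*\le\alpha-\alpha^2/(2SA)$. Consequently $\frac12-\alpha\le\lambda^*\le1-\alpha/(2SA)$, as required.

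For each arm, choose a state $s_n$ with stationary mass $\nu^0\ge1/S$ under the passive rule. Let $\nu$ be its stationary mass under the rule that plays $1$ at $s_n$ and $0$ elsewhere. Let $h$ be the bias of the passive rule for the reward $\mathbf 1_{s_n}$. Averaging its Poisson equation under the stationary law of the second rule gives
$$\nu^0=\nu\big[1+(P_n(s_n,0)-P_n(s_n,1))h\big]\le(1+2\tau)\nu.$$
Thus $\nu\ge\underline\nu:=1/(3\tau S)$.

Fix $x\le x_0$, and put $X_n=|r_n(s_n,1)-\lambda^*|$. Let $\mathcal E_n$ be the event that $X_n\in(x/2,x]$ and all other active mean rewards of arm $n$ are at most $\lambda^*$. When $\beta=0$, we take $X_n\equiv x$ in the population.

In every case, $p=\mathbb P(\mathcal E_n)$ is independent of $n$ and satisfies $p\ge\kappa_0x^\beta$, where $\kappa_0>0$ depends only on $S,A,\alpha,\beta$. On $\mathcal E_n$, the sign of $r_n(s_n,1)-\lambda^*$ is fair, given $X_n$ and all other mean rewards.

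### D.2 The Loss of the Committed Policy

Run the committed policy for $H$ slots. Let $y_n(s,a)$ be the expected fraction of slots that arm $n$ spends at $(s,a)$, given the planning transcript. The kernels are fixed and the policy sees no rewards, so $y_n$ is a function of the transcript alone. Put
$$L_n=G_n(\lambda^*)-\sum_{s,a}y_n(s,a)\big(r_n(s,a)-\lambda^*a\big)+\frac{4\tau A}H.$$
By (6), $L_n\ge0$. By (1),
$$\mathbb E[\text{reward in }H\text{ slots}]\le H\Big(N\Phi^*-\sum_n\mathbb EL_n\Big)+4\tau AN.\tag{11}$$

Let $z_n=\min(1,y_n(s_n,1)/\underline\nu)$, and suppose $\mathcal E_n$ holds. If the sign is negative, then $G_n(\lambda^*)=0$ and $L_n\ge X_n\underline\nu z_n$. If it is positive, then $G_n(\lambda^*)\ge X_n\underline\nu$ and $L_n\ge X_n\underline\nu(1-z_n)$.

Condition on $X_n$ and all other mean rewards. The conditional mean of $L_n$ is then at least $X_n\underline\nu(1-d)/2$, where $d$ is the total variation distance between the transcript laws under the two signs.

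Let $q_n$ be the conditional mean of $Q_n$. One query has Kullback–Leibler divergence at most $8x^2/x_0$ in either direction. For an adaptively stopped experiment, the divergence of the transcripts equals the expected number of informative queries times the divergence per query [24]. Taking the smaller direction and applying Pinsker's inequality gives $d^2\le4x^2q_n/x_0$.

In particular, $d\le1/2$ whenever $q_n\le x_0/(16x^2)$. So on $\mathcal E_n$, the conditional mean of $L_n$ is always at least $\frac{x\underline\nu}8(1-16x^2q_n/x_0)$. Therefore
$$\sum_n\mathbb EL_n\ge\frac{x\underline\nu}8\Big(Np-\frac{16x^2}{x_0}\sum_n\mathbb E[Q_n\mathbf 1_{\mathcal E_n}]\Big).\tag{12}$$

### D.3 The Four Bounds

If $\mathbb EQ\le N\Lambda$, the last sum in (12) is at most $N\Lambda$, and we choose $x=\kappa_1\Lambda^{-1/(2-\beta)}$. If all $Q_n\le\Lambda$, it is at most $Np\Lambda$, and we choose $x=\kappa_1\Lambda^{-1/2}$. For a sufficiently small constant $\kappa_1$, both choices give $x\le x_0$ and
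$$\sum_n\mathbb EL_n\ge\underline\nu\,\kappa_0Nx^{1+\beta}/16.\tag{13}$$
Combine (10), (11) and (13), and let $H\to\infty$ using Fatou's lemma. This proves parts 1 and 2.

For regret, we may stop planning after $NT$ queries, so that $T_1\ge Q/N$. By (6), the conditional expected reward is at most $(T-T_1)(\lambda^*K+\sum_nG_n(\lambda^*))+4\tau AN$. Since $G_n\ge0$, (10) gives
$$\mathrm{Reg}(T)\ge\lambda^*\alpha\,\mathbb EQ-C(N+T\sqrt N).$$
Take $\Lambda=T^{(2-\beta)/3}$ for part 3 and $\Lambda=T^{2/(3+\beta)}$ for part 4. If $\mathbb EQ\ge N\Lambda$, the last display proves the claim.

Otherwise (13) applies; for a uniform learner, all $Q_n\le\Lambda$. Extend the execution phase passively to $H=T$ slots. Then (10) and (11) give
$$\mathrm{Reg}(T)\ge\underline\nu\,\kappa_0NTx^{1+\beta}/16-C(N+T\sqrt N).$$
In both parts, $Tx^{1+\beta}=\kappa_1^{1+\beta}\Lambda$, which completes the proof. ∎

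## E Proof of Theorem 4

The empirical model is exact. The extended LP may send any arm to state $0$ with any probability up to $\bar\omega=\min(\omega,1)$, whatever its state and action. The LP therefore separates over time.

Fix an execution step $t\ge2$, and write $u_n=\mu_n(0,1;t)$ and $y_n=\mu_n(1,1;t)$. The attainable values are exactly the nonnegative ones with
$$u_n\le\bar\omega,\qquad u_n+y_n\le1,\qquad\sum_n(u_n+y_n)\le N/2.$$

If all $y_n=0$, no arm is activated, because the real state is always $1$. Suppose instead that some $y_j>0$. If some $u_n<\bar\omega$, move a small amount of mass to $u_n$, taking it from $y_n$ if $y_n>0$ and from $y_j$ otherwise. This preserves feasibility and the total reward bonus, and it strictly increases the objective.

So at an optimum, all $u_n=\bar\omega=\omega<1/2$, and each arm has LP mass $1-\omega$ on state $1$. The expected number of real activations is then at most
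$$\sum_n\frac{y_n}{1-\omega}\le\frac{N(1/2-\omega)}{1-\omega}\le K(1-\omega).$$
In either case, at least $K\bar\omega$ units of budget are unused in expectation.

Here $\xi^{opt}$ is the sum of the $K$ largest values $r_n(1,1)$. No slot earns more than this, and each unused unit loses at least $1/4$. Also $\bar\omega\ge(2m)^{-1/2}$. Hence each planning slot loses at least $N/8$, and each execution slot after the first loses at least $(N/8)(2m)^{-1/2}$.

If $m\ge T^{2/3}$, planning lasts $\min(T,4m)\ge T^{2/3}$ slots, and the claim follows. Otherwise the regret is at least
$$\frac N8\,(T-1)\,(2T^{2/3})^{-1/2}\ge\frac{NT^{2/3}}{24}.\qquad∎$$
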